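# Optimal probe length for sampling from invariant measures of stochastic differential equations with rough noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator sampler with Lagrangian sensors reads the coefficients of an SDE along $m$ i.i.d. probes of $L$ steps and then returns an approximate invariant measure. We determine what each step is worth. Consider uniformly elliptic SDEs on $\mathbb R^d$, $d\ge2$, whose coefficients are $s$-Hölder, $0<s<1$, and agree with those of the Ornstein–Uhlenbeck process outside a ball. For fixed $L$, the minimax expected $W_2$ error is
$$m^{-\min\{1+s,\;2(L+2)s\}/d}$$
up to logarithmic factors. Every additional step therefore improves the exponent until $L\ge(1-3s)/(2s)$, and point sensors attain the best exponent exactly when $s\ge1/3$. The lower bound allows each probe to steer by its own readings. The upper bound uses a Gaussian walk with random step sizes, whereas Gaussian steps of a fixed size never improve on the exponent of point sensors. The results count sensor readings and place no restriction on computation.

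## 1 Introduction

Many applications require samples from the invariant measure of
$$dX=b(X)\,dt+\sigma(X)\,dW \tag{1.1}$$
for a large number of coefficient pairs $(b,\sigma)$. Guo, Li and Zhang [1] proposed an operator sampler for this task. It launches $m$ independent probe trajectories of $L$ steps, records the coefficients at the $L+1$ points of each, encodes these readings once, and generates all samples from the encoding. They prove resolution invariance and, under a universality assumption on the network, expressivity. Their expressivity proof uses only the first point of each probe, and its sensor count is exponential in $d$. They expect this count to be an overestimate and leave the use of Monte Carlo rates open [1, Remark 5.2]. We ask how accurate any sampler with these sensors can be, and what the other $L$ points contribute.

The theory of linear problems suggests that they contribute only a constant factor. Optimal randomized rates are known for integration [2], for approximation in negative Sobolev norms [3], and for elliptic equations with a known operator and a sampled right-hand side [4]. Krieg, Novak and Sonnleitner [5] showed that i.i.d. points attain the optimal randomized rates for integration and $L^q$ approximation of Sobolev functions, up to a logarithm in one case. For sampling, Holzmüller and Bach [6] studied the information complexity of Gibbs measures, and Blanchet, Jin and Liu [7] simulate diffusions exactly from coefficient queries. Their randomized samplers may query afresh for each sample, whereas here one set of readings must serve for all samples.

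The closest precedent we know comes from nonparametric regression. Robins, Li, Tchetgen and van der Vaart [8] estimated a variance from unusually close pairs in a random design, and Aronow and Lopatto [9] identified the minimax exponent of that problem. Those works concern a quadratic functional and single points with noisy readings. Our readings are exact and come in clusters, and the target depends on nonlocal interactions of every order.

We show that **the probe length enters the exponent**. A fine oscillation of the diffusion matrix shifts the invariant measure on large scales. As in the theory of composites [10], the term of order $k$ in this shift depends on the $k$-point correlations of the oscillation. One probe sees at most $L+1$ points, and two of the $m$ probes rarely come much closer than $m^{-2/d}$. At that scale the term of order $L+2$ is invisible, and its size is $(m^{-2s/d})^{L+2}$. The harder half of the result is that independence between probes costs nothing more.

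We prove the following for the Hölder family of Section 2, with $d\ge2$ and $0<s<1$.

- **The exponent for every length.** For fixed $L$, the minimax error is $m^{-\kappa/d}$ up to logarithms, where $\kappa=\min\{1+s,\,2(L+2)s\}$ (Theorems 4.1 and 5.1). A covering argument gives only $m^{-s/d}$. The sensor count can thus be improved, but the curse of dimensionality remains.
- **One step size is not enough.** With a fixed step size and a bounded initial density, Brownian and Euler–Maruyama probes have error at least $c\,(m(L+1))^{-4s/d}$. For $s<1/4$ and fixed $L$, a Gaussian walk remains suboptimal even if its step size is tuned to $m$ (Theorem 4.2).
- **One multiscale recipe suffices.** A Gaussian walk with random dyadic step sizes attains the optimal exponent. Its step law does not depend on $m$, $s$ or $L$.

Section 2 fixes the model, and Section 3 describes how the invariant measure responds to its coefficients. Section 4 contains the lower bounds, and Section 5 constructs the sampler. All proofs are in Appendix A.

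## 2 Problem Setting

Fix $d\ge2$, $s\in(0,1)$, $\nu\in(0,1)$ and $M>0$. Let $B_r$ be the open ball of radius $r$ about the origin and $U_r$ its uniform density. We write $\gamma$ for the standard Gaussian measure and for its density, and $\mu(g)=\int g\,d\mu$.

Let $\mathbb V=\mathrm{Sym}_d\times\mathbb R^d$, with the Euclidean inner product. A field $F=(F_2,F_1):\mathbb R^d\to\mathbb V$ determines the coefficients
$$A=I+F_2,\qquad \sigma=(2A)^{1/2},\qquad b(x)=-x+F_1(x).$$
Reading $(b,\sigma)$ at a point is equivalent to reading $F$ there. Our coefficient family is
$$K=\{F:\ F=0\text{ outside }B_1,\ \ |F(x)-F(y)|\le M|x-y|^s,\ \ A\succeq\nu I\}.$$
It is convex, and compact in the uniform norm. It satisfies the ellipticity and Lyapunov conditions of [1, Section 5.1], so each $F\in K$ has a unique stationary probability measure $\mu_F$ [1, Proposition 5.2]. The generator is
$$\mathcal L_F=\mathcal L_0+F\cdot\mathcal D,\qquad \mathcal L_0=\Delta-x\cdot\nabla,\qquad \mathcal D\psi=(D^2\psi,\nabla\psi).$$

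**Definition 2.1 (Probes and samplers).** A *probe recipe of length* $L\ge0$ is a measurable rule that chooses points $x_0,\dots,x_L$ in turn. Each point is a function of a random seed and of the values of $F$ at the earlier points. The observation is $Y=(x_j,F(x_j))_{j=0}^L$. The $m$ probes use the same rule with i.i.d. seeds. A *sampler* is a measurable map $(Y_1,\dots,Y_m)\mapsto\hat\mu\in\mathcal P_2(\mathbb R^d)$.

The quantity we study is
$$\mathcal E(m,L)=\inf_{\text{recipe, sampler}}\ \sup_{F\in K}\ \mathbb E\,W_2(\hat\mu,\mu_F).$$
Both the recipe and the sampler may depend on $m$. The expectation over the probes stands outside $W_2$, as in [1, Section 6], because the readings are encoded only once. Every trained Lagrangian attention model is a sampler in this sense.

Throughout, we put
$$q=L+1,\qquad \kappa=\min\{1+s,\ (2q+2)s\},\qquad \alpha=s/2.$$
Constants $c,C>0$ may depend on $d,s,\nu,M$ and, unless stated otherwise, on $L$. They are uniform over $K$.

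## 3 The response of the invariant measure

Both bounds rest on an expansion of $\mu_F$ in the coefficients. The analytic facts below follow from classical elliptic theory. We prove them in the uniform form that we need.

**Proposition 3.1 (Poisson equation).** *For $F\in K$, the measure $\mu_F$ has a density $\rho_F\ge c\gamma$ with $\|\rho_F\|_{C^\alpha(\overline B_1)}\le C$. For $g\in L^2(\gamma)$, the equation $-\mathcal L_F\psi=g-\mu_F(g)$ has a solution $\psi\in H^2(\gamma)$, unique up to constants. The operator $R_Fg=\mathcal D\psi$ satisfies*
$$|\mu_F(g)|+\|R_Fg\|_{L^2(\gamma)}\le C\|g\|_{L^2(\gamma)},\qquad \|R_Fg\|_{C^\alpha(\overline B_1)}\le C\big(\|g\|_{L^2(\gamma)}+\|g\|_{C^\alpha(B_2)}\big). \tag{3.1}$$
*For $F,F'\in K$,*
$$\mu_{F'}(g)=\mu_F(g)+\mu_{F'}\big((F'-F)\cdot R_Fg\big). \tag{3.2}$$

Let $\Gamma_y$ be the standard fundamental solution of the constant coefficient operator $-A(y):D^2$. We regard symmetric matrices as elements of $\mathbb V$.

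**Lemma 3.1 (Response kernel).** *There are $\beta$ with $\|\beta\|_{C^s(\overline B_1)}\le C$ and a kernel*
$$Q(x,y)=D^2\Gamma_x(x-y)+O(|x-y|^{\alpha-d}) \tag{3.3}$$
*such that, for every $g\in C^\alpha(\mathbb R^d)$ vanishing outside $B_1$,*
$$R_Fg(x)=\beta(x)g(x)+\mathrm{p.v.}\!\int Q(x,y)g(y)\,dy\qquad\text{for a.e. }x\in B_1.$$
*For $\eta\in(0,1)$, let $Q_\eta(x,y)$ equal $Q(x,y)$ if $|x-y|>\eta$, and $\beta(x)/|B_\eta|$ otherwise. Then, for $x,y\in B_1$ and $g$ as above,*
$$|Q_\eta(x,y)|\le C(\eta+|x-y|)^{-d},\qquad |Q_\eta(x,y)-Q_\eta(y,x)|\le C(\eta+|x-y|)^{\alpha-d}, \tag{3.4}$$
$$\Big\|R_Fg-\int Q_\eta(\cdot,y)g(y)\,dy\Big\|_{L^\infty(B_1)}\le C\eta^\alpha\|g\|_{C^\alpha}. \tag{3.5}$$

The next lemma reduces sampling to estimating the compactly supported field $\rho_FF$. The use of negative norms to control Wasserstein error follows [11, 12].

**Lemma 3.2 (Reduction to a negative norm).** *For $F,F'\in K$,*
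$$W_2(\mu_F,\mu_{F'})\le C\|\rho_FF-\rho_{F'}F'\|_{H^{-1}(\mathbb R^d)}\le C\|F-F'\|_\infty .$$

## 4 Lower bounds for Lagrangian probes

### 4.1 Unrestricted sensing

The first bound is a benchmark, obtained by Bakhvalov's method of bumps with random signs [2].

**Proposition 4.1.** *Any randomized procedure that reads $F$ at $n$ adaptively chosen points satisfies $\sup_{F\in K}\mathbb E\,W_2(\hat\mu,\mu_F)\ge c\,n^{-(1+s)/d}$.*

### 4.2 An explicit construction of hidden correlations

Fix $k\ge2$. Choose nonzero smooth functions $0\le\phi_1,\dots,\phi_k\le1$, with $\phi_i$ supported in the ball of radius $\frac1{10(k+1)}$ about $(\frac i{k+1},\frac12,\dots,\frac12)$. Divide $[0,1/d]^d\subset B_1$ into $N\asymp\ell^{-d}$ cubes of side $\ell$, called *cells*. Let $\phi_{D,i}$ be $\phi_i$ rescaled from the unit cube to the cell $D$. For signs $\omega_{D,i}\in\{\pm1\}$, put
$$f_\omega=\delta\sum_{D,i}\omega_{D,i}\phi_{D,i},\qquad \delta=c_0\ell^s,\qquad F_\omega=(f_\omega e_1e_1^\top,0).$$
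For small $c_0$, every $F_\omega$ belongs to $K$. The drift is always $-x$, and only one entry of the diffusion matrix varies. A reading reveals at most one sign.

We will fix the signs in a set $\mathcal H$ of *frozen* cells. Let $\Pi_0$ be the uniform law of the remaining signs. The product of the $k$ signs in a cell is hidden until all of them are read, yet it affects the second moment of $\mu_{F_\omega}$.

**Lemma 4.1 (Hidden parity).** *Let $(k-1)s<d/2$, let $\ell$ be sufficiently small, and let $|\mathcal H|\le N/2$. Suppose that under $\Pi_0$, with probability at least $1/2$, no unfrozen cell has all $k$ of its signs read. Then every sampler satisfies $\sup_{F\in K}\mathbb E\,W_2(\hat\mu,\mu_F)\ge c\,\ell^{ks}$. The constant and the threshold on $\ell$ depend only on $d,s,\nu,M,k$.*

Adaptive probes could use their readings to arrange meetings. We prevent this with the heavy-query argument from cryptography, due to Impagliazzo and Rudich [13] and Barak and Mahmoody [14].

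**Lemma 4.2 (Freezing popular cells).** *For every recipe of length $L$, one can freeze at most $N/2$ cells so that, under $\Pi_0$, the probability that two of the $m$ probes visit a common unfrozen cell is at most $q^2m^2/N$.*

### 4.3 Consequences for probe recipes

Taking $k=L+2$ and $N\asymp m^2$ gives the main lower bound.

**Theorem 4.1 (All recipes).** *For fixed $L\ge0$ and all large $m$, we have $\mathcal E(m,L)\ge c\,m^{-\kappa/d}$.*

A recipe with a single step size already misses correlations of two or three points.

**Theorem 4.2 (Recipes with one step size).**

*(a) Suppose that, for every $F\in K$, each probe point has a density bounded by $M_0$ given the earlier points of its probe. Then, for large $n=m(L+1)$, every sampler satisfies*
$$\sup_{F\in K}\mathbb E\,W_2(\hat\mu,\mu_F)\ge c\,n^{-4s/d}.$$
*The constants depend on $M_0$ but not on $L$.*

*(b) Let $s<1/4$ and fix $L$. Let $x_0\sim\gamma$ and $x_j=x_{j-1}+r\zeta_j$, with independent $\zeta_j\sim\gamma$ and an arbitrary deterministic $r=r(m)\ge0$. Then, for large $m$, every sampler satisfies*
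$$\sup_{F\in K}\mathbb E\,W_2(\hat\mu,\mu_F)\ge c\,m^{-5s/d}(\log m)^{-s}.$$

**Remark 4.1.** Suppose the initial density is bounded and the step size is fixed. Then part (a) covers the three recipes suggested in [1, Section 4.1]: Brownian probes, and Euler–Maruyama probes of a constant diffusion proxy or of (1.1) itself.

## 5 A multiscale Lagrangian sampler

We use the recipe
$$x_0\sim\gamma,\qquad x_j=x_{j-1}+2^{-n_j}\zeta_j,\qquad \zeta_j\sim\gamma,\qquad \mathbb P(n_j=n)=\frac1{(n+1)(n+2)}\quad(n\ge0), \tag{5.1}$$
with all variables independent. Let $h$ be a power of $2$ with $h\asymp(\log^2m/m)^{1/d}$. We write $X\lessapprox Y$ for $X\le C\log^C(1/h)\,Y$. Split the probes into $2q+2$ batches of equal size $m'$, discarding any left over. For large $m$ we have $m'\ge h^{-d}$.

### 5.1 The pilot and the expansion

Fix a finite $h^2$-net $K_h$ of $K$ in the uniform norm. Choose the pilot $\bar F\in K_h$ to minimize the largest discrepancy from $F$ at the initial points of the first batch. For large $m$, with probability at least $1-1/m$, every point of $B_1$ is within distance $h$ of one of these initial points. On this event, $f=F-\bar F$ satisfies
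$$\|f\|_\infty\le Ch^s,\qquad |f(x)-f(y)|\le2M|x-y|^s. \tag{5.2}$$
Until Theorem 5.1 we condition on a first batch for which (5.2) holds. The remaining probes then observe $f$.

Let $Q_\eta$ be the kernel of Lemma 3.1 for $\bar F$. Take $\eta=h^{n_0}$, where the fixed integer $n_0$ satisfies $(n_0-1)\alpha\ge d+2$. We decompose the kernel and the residual over powers of $2$:
$$Q_\eta=\sum_{\eta\le\lambda\le2}Q^\lambda,\qquad f=\sum_{\ell\le h}\varphi_\ell*f.$$
Here $Q^\lambda$ is the restriction of $Q_\eta$ to $\lambda/2<|x-y|\le\lambda$, or to $|x-y|\le\eta$ when $\lambda=\eta$. The filters are $\varphi_h=U_h$ and $\varphi_\ell=U_\ell-U_{2\ell}$ for $\ell<h$. Thus
$$|Q^\lambda(x,y)|\le CU_\lambda(x-y)\ \text{a.e.},\qquad \|\varphi_\ell*f\|_\infty\le C\ell^s,\qquad \int\varphi_\ell=0\quad(\ell<h). \tag{5.3}$$

For a test field $\Phi\in L^2(B_1;\mathbb V)$, put $\tilde\Phi=\Phi+R_{\bar F}(\bar F\cdot\Phi)$. The *piece* of order $k$ with scales $\lambda_1,\dots,\lambda_{k-1}$ and $\ell_1,\dots,\ell_k$ is the functional
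$$\Lambda(\Phi)=\int_{B_1^k}\int_{(\mathbb R^d)^k}\Theta(y)\big[f(x_1),\dots,f(x_k)\big]\prod_{i=1}^k\varphi_{\ell_i}(y_i-x_i)\,dx\,dy, \tag{5.4}$$
where $\Theta(y)$ is the known $k$-linear form
$$\Theta(y)[v_1,\dots,v_k]=\rho_{\bar F}(y_1)\,\prod_{i<k}\big(v_i\cdot Q^{\lambda_i}(y_i,y_{i+1})\big)\;\big(v_k\cdot\tilde\Phi(y_k)\big).$$
We identify each bounded functional on $L^2(B_1;\mathbb V)$ with the field that represents it, extended by zero. Write $\ell_i=h^{1+t_i}$, so that $t_i\ge0$. A piece is *retained* if
$$1\le k\le2q+1,\qquad t_1+\dots+t_k\le2q+2-k. \tag{5.5}$$

**Lemma 5.1 (Finite expansion).** *Each piece satisfies $\|\Lambda\|_{L^2}\le C\prod_i\ell_i^s$. The number of retained pieces is $\lessapprox1$, and*
$$\Big\|\rho_FF-\rho_{\bar F}\bar F-\sum_{\rm retained}\Lambda\Big\|_{H^{-1}}\lessapprox h^\kappa .$$

### 5.2 Assembling a piece from several probes

A retained piece involves up to $2q+1$ points, and a probe supplies only $q$. We arrange the points along a walk and cut the walk into blocks that fit into probes. For step sizes $r=(r_1,\dots,r_{n-1})$, define the walk density
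$$w_r(x)=U_{C_0}(x_1)\prod_{i<n}U_{C_0r_i}(x_{i+1}-x_i).$$
The constant $C_0$ depends only on $q$. We enlarge it when needed, which costs a constant factor in upper bounds by $w_r$. Link $i$ joins $x_i$ to $x_{i+1}$, and its *depth* $\tau_i\ge0$ is defined by $\min\{r_i,h\}=h^{1+\tau_i}$.

**Lemma 5.2 (Ordering the points).** *After a relabeling of the points that depends only on the scales, the density*
$$x\mapsto\int U_1(y_1)\prod_{i<k}U_{\lambda_i}(y_{i+1}-y_i)\prod_{i\le k}U_{2\ell_i}(x_i-y_i)\,dy$$
*is at most $Cw_r(x)$. In the new labels, $\max\{\ell_i,\ell_{i+1}\}\le r_i\le2$, and hence $\tau_i\le\min\{t_i,t_{i+1}\}$.*

**Lemma 5.3 (Cutting the walk).** *Let $n\le2q+1$ and $r_i\in[h^{2q+2},2]$. Let $Z$ be a known function of $x_1,\dots,x_n$ and $f(x_1),\dots,f(x_n)$, with $|Z|\le Bw_r$. Cut a set of links so that every block has at most $q$ points, and let the cost $\tau$ be the sum of their depths. Then $\int Z\,dx$ has an unbiased estimator from the remaining batches, with variance $\lessapprox B^2h^{d(1-\tau)}$.*

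Deep cuts are expensive because they require rare meetings between probes. However, a deep cut is forced only when many points lie close together. We can then subtract one nearby reading from all their values, and Hölder continuity makes $Z$ smaller. This gain is enough to pay for the cut.

**Proposition 5.1 (Estimating a piece).** *Every retained piece has an estimator $\hat\Lambda$ with $\mathbb E\|\hat\Lambda-\Lambda\|_{H^{-1}}\lessapprox h^\kappa$.*

### 5.3 The optimal rate

The sampler forms $\hat P=\rho_{\bar F}\bar F+\sum_{\rm retained}\hat\Lambda$. It chooses $\hat F\in K_h$ to minimize $\|\rho_{\hat F}\hat F-\hat P\|_{H^{-1}}$, and returns $\hat\mu=\mu_{\hat F}$.

**Theorem 5.1 (Minimax rate).** *Let $d\ge2$, $0<s<1$ and $L\ge0$ be fixed, and let $\kappa=\min\{1+s,\,2(L+2)s\}$. For all large $m$,*
$$c\,m^{-\kappa/d}\le\mathcal E(m,L)\le C\,m^{-\kappa/d}(\log m)^C .$$
*The upper bound is attained by the recipe (5.1) and the sampler above.*

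The shortest probe that reaches the benchmark exponent of Proposition 4.1 therefore has $\lceil(1-3s)/(2s)\rceil$ steps. Points suffice exactly for $s\ge1/3$, pairs for $s\ge1/5$, and triples for $s\ge1/7$. For $s<1/4$, one step of (5.1) gives a better exponent than any fixed number of steps in Theorem 4.2(b).

**Remark 5.1 (Resolution invariance).** The attention averages of a fixed model converge at rate $m^{-1/2}$ [1, Remark 6.2]. Suppose a model with probe length $L$ has a population-probe law within $\varepsilon$ of $\mu_F$, uniformly on $K$. Suppose also that its expected $W_2$ distance from that law is at most $C_\theta m^{-1/2}$ for all $m$ and $F$. Theorem 4.1 gives $cm^{-\kappa/d}\le\varepsilon+C_\theta m^{-1/2}$. Taking $m$ to be a small multiple of $\varepsilon^{-d/\kappa}$ yields $C_\theta\ge c\,\varepsilon^{1-d/(2\kappa)}$ for small $\varepsilon$. The dimension thus reappears in the constant.

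## 6 Conclusion

On the family $K$, each step of a Lagrangian probe adds $2s/d$ to the minimax exponent, until the exponent reaches $(1+s)/d$. Realizing the full gain for rough coefficients calls for steps on many scales. The obstruction for short probes comes from correlations in the diffusion matrix and is present even when the drift is known.

The results have three limits. The bounds match only up to logarithms, with constants that depend on $d$ and $L$. The upper bound does not assert that a trained attention network attains the rate. Finally, our lower bounds vary the noise, so they do not apply to the constant noise families in the experiments of [1].

## Appendix A. Proofs of Main Results

### A.1 The Poisson equation and its kernel

**Proof of Proposition 3.1 and Lemma 3.1.**

*Step 1: an exterior maximum principle.* Let $r>1$, and let $v$ be $C^2$ and square integrable for $\gamma$ on $\{|x|\ge r\}$, with $\mathcal L_0v\ge0$ there. We claim that $v\le\max_{|x|=r}v$ on this set.

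Take $a$ larger than this maximum and test against $\chi_n^2(v-a)_+$, where $\chi_n$ is a standard cutoff between radii $n$ and $2n$. This gives
$$\int_{|x|>r}\chi_n^2|\nabla(v-a)_+|^2d\gamma\le4\int_{|x|>r}|\nabla\chi_n|^2(v-a)_+^2\,d\gamma\longrightarrow0.$$
So $(v-a)_+$ is constant, and hence zero.

*Step 2: solvability.* Define $T_F(\psi,a)=-\mathcal L_F\psi+a$ as a map from $\{\psi\in H^2(\gamma):\gamma(\psi)=0\}\times\mathbb R$ to $L^2(\gamma)$. The Hermite expansion shows that $T_0$ is an isomorphism and that $\|\mathcal L_0\psi\|_{L^2(\gamma)}=\|\mathcal D\psi\|_{L^2(\gamma)}$. Since $F$ vanishes outside $B_1$, the interior estimate [15, Theorem 9.11] gives
$$\|\mathcal D\psi\|_{L^2(\gamma)}\le C\big(\|\mathcal L_F\psi\|_{L^2(\gamma)}+\|\psi\|_{L^2(B_2)}\big).$$
The restriction $H^2(\gamma)\to L^2(B_2)$ is compact, so $T_F$ is semi-Fredholm. The index is constant along the path $tF$, $0\le t\le1$, and is therefore zero.

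Suppose $T_F(\psi,a)=0$, with $a\ge0$ after a change of sign. Then $\psi$ is $C^2$ by [15, Theorem 9.19], and it attains its maximum by Step 1. The strong maximum principle makes it constant, so $(\psi,a)=0$. Thus $T_F$ is invertible. The inverse depends continuously on $F$, so it is uniformly bounded on the compact set $K$.

The second component of $T_F^{-1}g$ has the form $\gamma(u_Fg)$, where $u_F\in L^2(\gamma)$ depends continuously on $F$. By construction, $\gamma(u_F)=1$ and $\gamma(u_F\mathcal L_F\psi)=0$ for all $\psi\in H^2(\gamma)$. If $0\le g\in C_c^\infty$ had $\gamma(u_Fg)<0$, the corresponding $\psi$ would satisfy $\mathcal L_F\psi<0$ and would attain its minimum by Step 1. This is impossible. Hence $u_F\ge0$ and $\mu_F=u_F\gamma$.

The first bound in (3.1) is now proved, and the second follows from the interior estimates [15, Theorems 6.2, 9.11 and 9.19]. To obtain (3.2), integrate
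$$\mathcal L_{F'}\psi=\mu_F(g)-g+(F'-F)\cdot\mathcal D\psi$$
against $\mu_{F'}$.

*Step 3: sources in $L^p$.* Put $p=d/(d-\alpha)\in(1,2)$, and let $g\in L^p$ be supported in $\overline B_4$. Solve $-\mathcal L_Fv=g$ in $B_7$ with zero boundary values. By [15, Theorem 9.15 and Lemma 9.17] and compactness of $K$, we have $\|v\|_{W^{2,p}}\le C\|g\|_p$.

Let $\chi'\in C_c^\infty(B_6)$ equal $1$ on $B_5$. The function $g'=g+\mathcal L_F(\chi'v)$ is supported in $\overline B_6\setminus B_5$. Since $\mathcal L_0v=0$ on $B_7\setminus\overline B_4$, interior estimates give $\|g'\|_\infty\le C\|g\|_p$. Write $(\psi',a(g))=T_F^{-1}g'$ and $\mathcal Wg=\chi'v+\psi'$. Then
$$-\mathcal L_F\mathcal Wg=g-a(g),\qquad \|\mathcal Wg\|_{W^{2,p}(B_4)}+|a(g)|\le C\|g\|_p. \tag{A.1}$$
If also $g\in L^2$, then $\mathcal Wg\in H^2(\gamma)$, so $a(g)=\mu_F(g)$ and $\mathcal D\mathcal Wg=R_Fg$.

*Step 4: Levi's parametrix.* Let $\chi\in C_c^\infty(B_4)$ equal $1$ on $B_3$. For $y\in\overline B_2$, put $G_y(x)=\chi(x)\Gamma_y(x-y)$, and define $E_y=\mathcal L_FG_y$ pointwise away from $y$. On $B_3$,
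$$E_y(x)=(A(x)-A(y)):D^2\Gamma_y(x-y)+b(x)\cdot\nabla\Gamma_y(x-y).$$
Hence $|E_y(x)|\le C|x-y|^{s-d}$. Whenever $|x-x'|+|y-y'|\le|x-y|/2$, we also have
$$|E_y(x)-E_{y'}(x')|\le C(|x-x'|+|y-y'|)^s|x-y|^{-d}.$$
Integrating separately over $|x-y|\le2|y-y'|$ and over its complement gives
$$\|E_y\|_p\le C,\qquad \|E_y-E_{y'}\|_p\le C|y-y'|^{s-d+d/p}=C|y-y'|^\alpha. \tag{A.2}$$

Let $g\in C_c^\alpha(B_2)$. The classical differentiation formula for volume potentials [16, Chapter II] states that $\psi_1=\int G_y\,g(y)\,dy$ is $C^2$, and that on $B_3$
$$D^2\psi_1(x)=\beta(x)g(x)+\mathrm{p.v.}\!\int D^2\Gamma_y(x-y)g(y)\,dy,\qquad \beta(x)=\int_{|z|=1}\nabla\Gamma_x(z)\otimes z\,dS.$$
Here $A:\beta=-1$, so $g=-\mathcal L_F\psi_1+\int E_y\,g(y)\,dy$. Put $v_y=\mathcal WE_y$. Step 3 now gives
$$\mu_F(g)=\int a(E_y)g(y)\,dy,\qquad R_Fg=\mathcal D\psi_1+\int\mathcal Dv_y\;g(y)\,dy. \tag{A.3}$$
Thus $\rho_F(y)=a(E_y)$ on $\overline B_2$. By (A.1) and (A.2), $\|\rho_F\|_{C^\alpha(\overline B_2)}\le C$.

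*Step 5: the kernel.* We claim that
$$|\mathcal Dv_y(x)|\le C|x-y|^{\alpha-d},\qquad x\in B_3\setminus\{y\}. \tag{A.4}$$
Put $r=|x-y|/10$ and work on the ball of radius $r$ about $x$. By (A.1) and Poincaré's inequality, there is an affine function $l$ such that $v=v_y-l$ satisfies $\|v\|_p\le Cr^2$, while $|\nabla l|\le Cr^{-d/p}=Cr^{\alpha-d}$. The equation $-\mathcal L_Fv=E_y-a(E_y)+b\cdot\nabla l$ gives
$$\|\mathcal L_Fv\|_\infty+r^s[\mathcal L_Fv]_s\le Cr^{\alpha-d}.$$
After rescaling, the interior estimates used for (3.1) read
$$|D^2v(x)|+r^{-1}|\nabla v(x)|\le C\big(r^{-2-d/p}\|v\|_p+\|\mathcal L_Fv\|_\infty+r^s[\mathcal L_Fv]_s\big).$$
This proves (A.4).

Since $|D^2\Gamma_y(x-y)-D^2\Gamma_x(x-y)|\le C|x-y|^{s-d}$, equations (A.3) and (A.4) give the stated representation and (3.3). The function $D^2\Gamma_x(z)$ is even and homogeneous of degree $-d$ in $z$, and $s$-Hölder in $x$. This gives (3.4). It also has mean zero on spheres. Subtracting $g(x)$ in its integral over $|x-y|\le\eta$ gives (3.5).

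*Step 6: positivity.* Suppose $\rho_F(y)=0$ for some $y\in\overline B_2$. Then $\mathcal L_F(G_y+v_y)=0$ away from $y$. Integrating the Hessian bound in (A.4) twice along rays shows that $v_y=o(G_y)$ near $y$, so $G_y+v_y\to+\infty$ there. By Step 1, this function attains its minimum on the connected set $\mathbb R^d\setminus\{y\}$. This contradicts the strong maximum principle.

Thus $u_F>0$ on $\overline B_2$. The map $F\mapsto u_F$ is continuous into $L^2(\gamma)$ and bounded in $C^\alpha(\overline B_2)$, hence continuous into $C(\overline B_2)$. Compactness gives $u_F\ge c$ on $\overline B_2$, uniformly in $F$. Outside $\overline B_1$ we have $\mathcal L_0u_F=0$, because $\mathcal L_0$ is symmetric in $L^2(\gamma)$. Step 1 applied to $-u_F$ extends the bound to $\mathbb R^d$. ∎

**Proof of Lemma 3.2.** Peyre's inequality [11] states that
$$W_2(\mu,\mu')\le2\sup\{\mu(g)-\mu'(g):\ \|\nabla g\|_{L^2(\mu)}\le1\}.$$
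Take such a $g$ for $\mu=\mu_F$. The bound $\rho_F\ge c\gamma$ and the Gaussian Poincaré inequality give $\|g-\gamma(g)\|_{H^1(\gamma)}\le C$. Interior regularity for $\mathcal L_0$ then gives $\|R_0g\|_{H^1(B_2)}\le C$. By (3.2),
$$\mu_F(g)-\mu_{F'}(g)=\int(\rho_FF-\rho_{F'}F')\cdot R_0g\,dx.$$
Multiplying $R_0g$ by a cutoff equal to $1$ on $B_1$ proves the first inequality. By (3.1) and (3.2), $\|\rho_F-\rho_{F'}\|_{L^2(B_1)}\le C\|F-F'\|_\infty$, which proves the second. ∎

### A.2 Lower bounds

**Proof of Proposition 4.1.** Use $N\asymp n$ cells, with $N\ge2n$. Take a nonzero $\phi\in C_c^\infty((0,1)^d)$ with mean zero, and let $\phi_D$ be its rescaling to $D$. For independent uniform signs $\omega_D$, put
$$g_\omega=c_0\ell^s\gamma^{-1}\sum_D\omega_D\phi_D.$$
For small $c_0$, the generator $(1+g_\omega)^{-1}\mathcal L_0$ corresponds to an element of $K$. Its invariant measure is $\mu_\omega=(1+g_\omega)\gamma$.

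Fix the seed of the procedure, and obtain $\omega'$ from $\omega$ by reversing the signs of all unvisited cells. Both sign patterns produce the same run. So $\omega\mapsto\omega'$ is an involution and preserves the uniform law.

At least $N/2$ cells are unvisited. Testing with the $C$-Lipschitz function $\ell\sum_{D\text{ unvisited}}\omega_D\phi_D$ gives $W_1(\mu_\omega,\mu_{\omega'})\ge c\ell^{1+s}$. Therefore
$$2\,\mathbb E\,W_2(\hat\mu,\mu_\omega)\ge\mathbb E\,W_2(\mu_\omega,\mu_{\omega'})\ge c\,n^{-(1+s)/d}.\qquad∎$$

**Proof of Lemma 4.1.** Let $\Pi_\pm$ be $\Pi_0$ conditioned on $\prod_i\omega_{D,i}=\pm1$ in every unfrozen cell. The cells remain independent, and any $k-1$ signs in an unfrozen cell remain uniform.

*Step 1: the observations are close in law.* Fix the seeds, and consider a sequence of readings in which no unfrozen cell has all its signs read. Under each of $\Pi_0,\Pi_+,\Pi_-$, this sequence has probability $2^{-j}$, where $j$ is the number of distinct unfrozen signs read. The laws of the observations under $\Pi_+$ and $\Pi_-$ therefore have total variation distance at most $1/2$.

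*Step 2: a second moment differs.* Let $J(\omega)=\mu_{F_\omega}(x_1^2)$, where $x_1$ denotes the first coordinate. Let $Sg$ be the $(1,1)$ matrix entry of $R_0g$. Since $-\mathcal L_0(x_1^2/2)=x_1^2-1$, we have $S(x_1^2)=1$. Iterating (3.2) and using (3.1) gives
$$J=1+\sum_{j=1}^kJ_j+O(\delta^{k+1}),\qquad J_j=\gamma\big((f_\omega S)^{j-1}f_\omega\big).$$
The term $J_j$ is a polynomial of degree at most $j$ in the signs. A monomial can have different means under $\Pi_+$ and $\Pi_-$ only if it contains all $k$ signs of some unfrozen cell. Thus the means of $J_j$ agree for $j<k$, and
$$\mathbb E_+J_k-\mathbb E_-J_k=2\delta^k\sum_{D\notin\mathcal H}\sum_{\pi}\gamma\big(\phi_{D,\pi(1)}\,S\phi_{D,\pi(2)}\cdots S\phi_{D,\pi(k)}\big). \tag{A.5}$$
Here $\pi$ runs over the permutations of $\{1,\dots,k\}$, and each $S$ acts on everything to its right.

Let $x$ and $y$ lie in different bumps of one cell, and write $z=x-y=(z_1,z')$. By construction, $|z|\asymp\ell$ and $|z_1|\ge4|z'|$. By (3.3), the kernel of $S$ at $(x,y)$ is
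$$\frac{(d-1)z_1^2-|z'|^2}{|\mathbb S^{d-1}|\,|z|^{d+2}}+O(\ell^{\alpha-d})\ \ge\ c\,\ell^{-d}$$
for small $\ell$. This is where $d\ge2$ is used. Each summand in (A.5) is therefore at least $c\ell^d$. At least $N/2$ cells are unfrozen, so for small $\ell$,
$$\Delta_J:=\mathbb E_+J-\mathbb E_-J\ge c\,\delta^k.$$

*Step 3: concentration and testing.* By Proposition 3.1, $\rho_F$ and $R_F(x_1^2)$ are uniformly bounded on $B_1$. So (3.2) shows that changing the signs of one cell changes $J$ by at most $C\delta\ell^d$. The Efron–Stein inequality gives $\operatorname{Var}_\pm J\le C\delta^2\ell^d$, which is $o(\Delta_J^2)$ because $(k-1)s<d/2$. For small $\ell$, we thus have $|J-\mathbb E_\pm J|\le\Delta_J/4$ with $\Pi_\pm$-probability at least $7/8$.

Let $J_*$ be the midpoint of the two means, and let $\hat J=\hat\mu(x_1^2)$. By Step 1,
$$\mathbb P_+(\hat J\le J_*)+\mathbb P_-(\hat J>J_*)\ge1/2.$$
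Under one of the two priors, therefore, with probability at least $1/8$ the number $J_*$ lies between $\hat J$ and $J$ and $|J-J_*|\ge\Delta_J/4$. Since $J$ and $J_*$ are bounded, on this event
$$W_2(\hat\mu,\mu_{F_\omega})\ge\big|\hat J^{1/2}-J^{1/2}\big|\ge\big|J_*^{1/2}-J^{1/2}\big|\ge c\,\ell^{ks}.\qquad∎$$

**Proof of Lemma 4.2.** Draw all signs uniformly, and let $V$ be the set of cells visited by one probe. Start with $\mathcal H=\emptyset$. As long as some cell $D\notin\mathcal H$ satisfies
$$\mathbb P(D\in V\mid\text{signs revealed so far})>2q/N,$$
add the first such cell to $\mathcal H$ and reveal its signs. Summing these conditional probabilities over the steps gives
$$q\ge\mathbb E|V\cap\mathcal H|\ge(2q/N)\,\mathbb E|\mathcal H|.$$
So some outcome has $|\mathcal H|\le N/2$. Freeze that outcome. The other signs are still uniform. The visit probabilities $p_D$ of the unfrozen cells satisfy $p_D\le2q/N$ and $\sum_Dp_D\le q$.

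Compare two experiments. In the first, all probes share one draw from $\Pi_0$. In the second, each probe has its own independent draw. Given the seeds, a sequence of readings in which no unfrozen cell is visited by two probes has the same probability in both. So the complementary events also have equal probability. In the second experiment the probes are independent, and this probability is at most
$$\binom m2\sum_{D\notin\mathcal H}p_D^2\le q^2m^2/N.\qquad∎$$

**Proof of Theorem 4.1.** If $\kappa=1+s$, apply Proposition 4.1 with $n=mq$. Otherwise $(2q+1)s<1$, so $k=q+1$ satisfies $(k-1)s<d/2$. Take $N\asymp m^2$ with $N\ge2q^2m^2$, and freeze cells as in Lemma 4.2. One probe reads at most $q<k$ signs, so the hypothesis of Lemma 4.1 holds. The error is at least $c\ell^{ks}\ge c\,m^{-(2q+2)s/d}$. ∎

**Proof of Theorem 4.2.** We apply Lemma 4.1 with $\mathcal H=\emptyset$.

(a) Take $k=2$. The probability that two of the $n$ points lie in a common cell is at most $n^2M_0\ell^d$. This is at most $1/2$ for a suitable $\ell\asymp n^{-2/d}$. The error is then at least $c\ell^{2s}\ge cn^{-4s/d}$.

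(b) Each probe point has density at most $1$. Choose a cell size $\ell_*\asymp m^{-3/(2d)}$ with $(mq)^3\ell_*^{2d}\le1/4$, and let $c_1>0$ be small.

Suppose first that $r\le c_1\ell_*/\sqrt{\log m}$, and take $k=3$, $\ell=\ell_*$. With probability at least $3/4$, no cell is visited by three probes. Distinct bumps are at distance at least $c\ell_*$. By the Gaussian tail bound, with probability at least $3/4$ no probe meets two bumps. Lemma 4.1 gives error at least $cm^{-9s/(2d)}$, which is stronger than required.

Otherwise take $k=2$. The probability that two points lie in a common cell is at most $(mq)^2\ell^d+mq^2(\ell/r)^d$. This is at most $1/2$ for a suitable $\ell\asymp m^{-5/(2d)}(\log m)^{-1/2}$. Lemma 4.1 gives the claim. ∎

### A.3 The multiscale sampler

A *plane wave* is a test field $\Phi(x)=ve^{i\xi\cdot x}$, with $v$ in a fixed orthonormal basis of $\mathbb V$. All forms are extended complex linearly. Up to normalization,
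$$\|\Lambda\|_{H^{-1}}^2=\sum_v\int\frac{|\Lambda(ve^{i\xi\cdot x})|^2}{1+|\xi|^2}\,d\xi .$$
By (3.1), $\|\tilde\Phi\|_{L^2(B_1)}\le C\|\Phi\|_{L^2(B_1)}$ for every test field. By (3.4), the integral operator $Q_\eta$ has norm $\lessapprox1$ on $L^2(B_1)$ and on $L^\infty(B_1)$. For plane waves with $|\xi|\le1/h$, equations (3.1) and (3.5) therefore give
$$\|\tilde\Phi\|_{C^\alpha(\overline B_1)}\le C(1+|\xi|)^\alpha,\qquad \|\tilde\Phi\|_{L^\infty(B_1)}\lessapprox1. \tag{A.6}$$

**Proof of Lemma 5.1.** By (5.3) and Schur's test, the operators $Q^\lambda$ are uniformly bounded on $L^2(B_1)$. This gives the bound on $\|\Lambda\|_{L^2}$. In a retained piece, each scale has $O(\log(1/h))$ possible values, which gives the count.

Apply (3.2) to $g=\bar F\cdot\Phi$, and then iterate it:
$$\int(\rho_FF-\rho_{\bar F}\bar F)\cdot\Phi\,dx=\mu_F(f\cdot\tilde\Phi)=\sum_{k=1}^{2q+1}\Lambda_k(\Phi)+O\big(h^{(2q+2)s}\|\Phi\|_{L^2(B_1)}\big),$$
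where
$$\Lambda_k(\Phi)=\mu_{\bar F}\big((f\cdot R_{\bar F})^{k-1}(f\cdot\tilde\Phi)\big).$$

Let $\Lambda_k^\eta$ be the same expression with $Q_\eta$ in place of $R_{\bar F}$. Both functionals have $L^2$ norm $\lessapprox h^s$. The frequencies $|\xi|>1/h$ thus contribute $\lessapprox h^{1+s}$ to their $H^{-1}$ distance.

For a plane wave with $|\xi|\le1/h$, each function $(f\cdot R_{\bar F})^j(f\cdot\tilde\Phi)$ with $j<k$ vanishes outside $B_1$ and has $C^\alpha$ norm at most $Ch^{-\alpha}$. Replace the operators one at a time, starting from the left. By (3.5),
$$|\Lambda_k(\Phi)-\Lambda_k^\eta(\Phi)|\lessapprox(\eta/h)^\alpha\le h^{d+2}.$$
Integrating over these frequencies, we conclude that $\|\Lambda_k-\Lambda_k^\eta\|_{H^{-1}}\lessapprox h^{1+s}$.

Finally, $\Lambda_k^\eta$ is the sum of all pieces of order $k$. A piece that is not retained has $\prod_i\ell_i<h^{2q+2}$. At most $(j+1)^{k-1}$ tuples have $\prod_i\ell_i=2^{-j}$, and there are $\lessapprox1$ choices of the $\lambda_i$. The $L^2$ norms of these pieces therefore sum to $\lessapprox h^{(2q+2)s}$. ∎

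**Proof of Lemma 5.2.** Consider the tree with edges $y_iy_{i+1}$ of weight $\lambda_i$ and edges $y_ix_i$ of weight $\ell_i$. Mark the vertices $x_i$. Under the integrand in the statement, the increments along the edges are independent. An increment along an edge of weight $r$ has norm at most $2r$ and density at most $Cr^{-d}$.

We prove the following for every such tree, by induction on the number of edges. The marked vertices can be ordered so that their successive differences have joint density at most $C\prod_iU_{C_0r_i}$. Here $r_i$ is the largest weight on the path between the $i$th and $(i+1)$st marked vertices.

There is nothing to prove for a single marked vertex. Otherwise delete an edge of largest weight $r$. If all marked vertices lie in one component, apply the induction hypothesis there. If not, order each component by induction and concatenate the two lists. The differences within the two components are independent.

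The remaining difference follows a path through the deleted edge, so its norm is at most $C_0r$. Given all other increments, it is a translate of plus or minus the deleted increment, and so has density at most $Cr^{-d}$. This completes the induction.

The vertex $y_1$ is uniform on $B_1$ and independent of the increments. Given the increments, the first marked vertex therefore has bounded density and lies in $B_{C_0}$. A path between two marked vertices contains the edges attached to both, which gives $r_i\ge\max\{\ell_i,\ell_{i+1}\}$. ∎

**Proof of Lemma 5.3.** Assign a different batch to each block. If block $j$ has $n_j'$ points, let $p_j$ be the density of the first $n_j'$ points of a probe (5.1). Put $\Psi=Z/\prod_jp_j$, and average $\Psi$ over all ways of taking one probe from each assigned batch. This estimator is unbiased.

For a nonempty set $\mathcal S$ of blocks, let $\Psi_{\mathcal S}$ be the conditional expectation of $\Psi$ given these blocks. Two terms of the average that use the same probes exactly on $\mathcal S$ have covariance $\operatorname{Var}\Psi_{\mathcal S}$. Such pairs form a fraction at most $(m')^{-|\mathcal S|}$ of all pairs. The variance is therefore at most
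$$\sum_{\mathcal S\ne\emptyset}h^{d|\mathcal S|}\,\mathbb E|\Psi_{\mathcal S}|^2 .$$
Let $w_{\mathcal S}$ be the marginal of $w_r$ on these blocks, and let $p_{\mathcal S}=\prod_{j\in\mathcal S}p_j$. Then $|\Psi_{\mathcal S}|\le Bw_{\mathcal S}/p_{\mathcal S}$, so
$$\mathbb E|\Psi_{\mathcal S}|^2\le B^2\sup(w_{\mathcal S}/p_{\mathcal S}).$$

We bound this ratio factor by factor.

- Within a block, $U_{C_0r_i}$ is $\lessapprox$ the step density of (5.1). To see this, keep only a mixture component with $2^{-n}\asymp r_i$. Its weight is at least $c\log^{-2}(1/h)$.
- Under $w_r$, all points lie in a fixed ball, on which $\gamma\ge c$. The first point of the first block in $\mathcal S$ has bounded density.
- The first point of any later block has density at most $Cr_i^{-d}$ given all earlier points, where $i$ is the cut link just before it.

Taking the product over these $|\mathcal S|-1$ cut links gives
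$$h^{d|\mathcal S|}\sup(w_{\mathcal S}/p_{\mathcal S})\lessapprox h^d\prod(h/r_i)^d\le h^{d(1-\tau)}.\qquad∎$$

**Proof of Proposition 5.1.**

*Step 1: what must be balanced.* For each retained piece we will find a cost $\tau$ and a gain $G$ with
$$0\le\tau\le1,\qquad 0\le G\le\sum_it_i,\qquad k+G\ge1+(2q+1)\tau. \tag{A.7}$$
Put $B=h^{(k+G)s}$ and $\Xi=h^{\tau-1}\in[1,1/h]$. For plane waves with $|\xi|\le\Xi$, we will write $\Lambda(\Phi)=\int Z$, where $|Z|\lessapprox Bw_r$ and the walk can be cut at cost $\tau$.

Assume this has been done. Lemma 5.3 estimates these Fourier values with variance $\lessapprox B^2\Xi^{-d}$. We estimate the other Fourier values by zero. Lemma 5.1 and $G\le\sum_it_i$ give $\|\Lambda\|_{L^2}\le CB$. Since $d\ge2$,
$$\mathbb E\|\hat\Lambda-\Lambda\|_{H^{-1}}^2\lessapprox B^2\,\Xi^{-d}\int_{|\xi|\le\Xi}\frac{d\xi}{1+|\xi|^2}+B^2\,\Xi^{-2}\lessapprox(B/\Xi)^2 .$$
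By (A.7), the exponent of $h$ in $B/\Xi$ is
$$(k+G)s+1-\tau\ \ge\ (1-\tau)(1+s)+\tau(2q+2)s\ \ge\ \kappa .$$
It remains to construct the representations.

*Step 2: anchors.* Relabel the triples $(x_i,y_i,\ell_i)$ as in Lemma 5.2. Integrate out $y$ in (5.4). By (5.2), (5.3) and (A.6), the resulting integrand is $\lessapprox h^{ks}w_r$. This is a representation with $G=0$.

Now suppose that $n\ge2$ consecutive points are joined by links of depth at least $\theta>0$. Call them a *run*, and let $i$ be any one of these links. Insert the factor $1=\int U_{r_i}(z-y_i)\,dz$ in (5.4). We call the new point $z$ an *anchor*.

Every index $j$ in the run has $t_j\ge\theta>0$, so $\int\varphi_{\ell_j}=0$. For fixed $y$ and $z$, multilinearity therefore allows us to replace $f(x_j)$ by $f(x_j)-f(z)$ for all these $j$, without changing the integral. On the support of the integrand, $|x_j-z|\le Ch^{1+\theta}$. So each difference is at most $Ch^{(1+\theta)s}$.

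Since $|x_i-y_i|\le2r_i$, we have $U_{r_i}(z-y_i)\le CU_{3r_i}(z-x_i)$. After integrating out $y$, the new integrand is
$$\lessapprox h^{(k+n\theta)s}\,w_r(x)\,U_{3r_i}(z-x_i).$$
The last two factors are bounded by a constant times the density of a walk through $x_1,\dots,x_i,z,x_{i+1},\dots,x_k$. Both links at $z$ have size $r_i$.

One extra point thus buys the gain $G=n\theta\le\sum_jt_j$. If link $i$ is cut, the anchor may join either neighboring block at the same cost. When $\theta=0$ we use no anchor.

*Step 3: choosing the cuts.* We use (5.5) and $\tau_i\le\min\{t_i,t_{i+1}\}$ throughout.

**Case $k\le q$.** Make no cut. Then $\tau=G=0$ satisfies (A.7).

**Case $q<k\le2q-1$.** Among the links $k-q,\dots,q$, cut one of least depth $\tau$. These links join a run of $2q+2-k$ points with $\theta=\tau$. Both blocks have at most $q$ points. Since $k\le2q-1$, one of them has room for an anchor in the cut link. We obtain $G=(2q+2-k)\tau$. By (5.5), $\tau\le1$, and
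$$k+G-1-(2q+1)\tau=(k-1)(1-\tau)\ge0.$$

**Case $k=2q+1$.** Cut every link and take $G=0$. Choose an index at which $t_j$ is largest, and assign each link to its endpoint farther from that index. Since $\sum_jt_j\le1$,
$$\tau\le\sum_jt_j-\max_jt_j\le\frac{2q}{2q+1}.$$
This gives (A.7).

**Case $k=2q$ with $q\ge2$.** If $\tau_q\le\frac{2q-1}{2q+1}$, cut link $q$ and take $G=0$. Then (A.7) holds.

Otherwise cut the links $q-1$ and $q+1$, which leaves blocks of sizes $q-1$, $2$ and $q-1$. Since $\sum_jt_j\le2$, the cost is
$$\tau=\tau_{q-1}+\tau_{q+1}\le t_{q-1}+t_{q+2}\le2-2\tau_q<\frac4{2q+1}\le\frac45 .$$
The deeper of the two cut links has depth at least $\tau/2$, and $\tau_q>3/5>\tau/2$. That link and link $q$ join a run of three points. Place an anchor in the cut link and attach it to the outer block. Then $G=3\tau/2$, and the last condition in (A.7) becomes $(2q-\frac12)\tau\le2q-1$. This holds because
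$$\tau<\frac45<\frac67\le\frac{2q-1}{2q-1/2}.$$

**Case $k=2$ with $q=1$.** Cut the only link, so that $\tau=\tau_1\le1$. If $\tau=0$, take $G=0$. If $\tau>0$, there is no room for an anchor. We use squared differences instead, as in [8], together with the approximate symmetry in (3.4).

Replace the piece by the average of itself and the piece with $\ell_1$ and $\ell_2$ exchanged. This preserves the sum of the retained pieces, the $L^2$ bound, and $r_1=\max\{\lambda_1,\ell_1,\ell_2\}=h^{1+\tau}$. The averaged piece is $\int H(x_1,x_2)[f(x_1),f(x_2)]\,dx$, where
$$H(x_1,x_2)=\frac12\int_{B_1^2}\Theta(y_1,y_2)\big(\varphi_{\ell_1}(y_1-x_1)\varphi_{\ell_2}(y_2-x_2)+\varphi_{\ell_2}(y_1-x_1)\varphi_{\ell_1}(y_2-x_2)\big)\,dy.$$
In this case the proposition and the sampler refer to the averaged piece.

Put $H_\pm(x_1,x_2)=\frac12\big(H(x_1,x_2)\pm H(x_2,x_1)\big)$, exchanging only the spatial arguments. For $|\xi|\le\Xi$, the bounds (3.4), (A.6) and $\|\rho_{\bar F}\|_{C^\alpha(\overline B_1)}\le C$ give
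$$|\Theta(y_1,y_2)-\Theta(y_2,y_1)|\lessapprox(\lambda_1\Xi)^\alpha\,U_{\lambda_1}(y_1-y_2).$$
Here $(\lambda_1\Xi)^\alpha\le h^{2\tau\alpha}=h^{\tau s}$. Hence $|H_+|\lessapprox w_r$ and $|H_-|\lessapprox h^{\tau s}w_r$.

Both filters have mean zero, so $H_+$ and $H_-$ integrate to zero in each variable separately. Write $\Delta f=f(x_1)-f(x_2)$. Expanding the right-hand side below and using the symmetry of $H_+$, we find
$$\int H[f(x_1),f(x_2)]\,dx=\int\Big(H_-[\Delta f,f(x_2)]-\tfrac12H_+[\Delta f,\Delta f]\Big)\,dx.$$
On the support, $|\Delta f|\le Ch^{(1+\tau)s}$. The new integrand is thus $\lessapprox h^{(2+2\tau)s}w_r$. This gives $G=2\tau\le t_1+t_2$, and $2+2\tau\ge1+3\tau$. So (A.7) holds in every case. ∎

**Proof of Theorem 5.1.** The lower bound is Theorem 4.1.

For the upper bound, cover $B_1$ by $O(h^{-d})$ balls of radius $h/2$ with centers in $B_1$. The probability that one of them contains no initial point of the first batch is at most $Ch^{-d}e^{-cm'h^d}$, which is at most $1/m$ for large $m$. The error is always bounded, by Lemma 3.2. This event therefore contributes at most $C/m\le Cm^{-\kappa/d}$.

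Off this event, (5.2) holds. Lemma 5.1 and Proposition 5.1 give $\mathbb E\|\hat P-\rho_FF\|_{H^{-1}}\lessapprox h^\kappa$, conditionally on the first batch. Some element of $K_h$ is within $h^2$ of $F$. By the choice of $\hat F$ and Lemma 3.2,
$$W_2(\mu_{\hat F},\mu_F)\le C\big(\|\hat P-\rho_FF\|_{H^{-1}}+h^2\big).$$
Since $\kappa<2$ and $h\asymp(\log^2m/m)^{1/d}$, the theorem follows. ∎
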